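# The Price of Few Scenarios in Mean–Covariance Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We bound the value lost when the adversary in a mean–covariance distributionally robust model of dimension $k$ may use only $s$ scenarios. The basis is a comparison theorem: volume sampling from any isotropic distribution gives a second-moment matrix whose square root has expected trace at least that of an independent Gaussian sample. Let $k\to\infty$ with $s/k\to\alpha$, and let $\beta(\alpha)$ be the mean square root of the Marchenko–Pastur law. Every distribution with identity covariance can be reduced to $s$ of its own points at squared Gelbrich distance at most $(2-2\beta(\alpha)+o(1))k$. For convex Lipschitz losses with unrestricted support, the value lost is at most this quantity times the norm of the covariance multiplier. Both bounds are optimal for every $\alpha$. For nonnegative convex losses with unrestricted support, $(1+o(1))k/(4\varepsilon)$ scenarios are sufficient, and in the worst case necessary, for relative error $\varepsilon$, as $k\to\infty$ and then $\varepsilon\to0$. Lastly, the optimal asymptotic constant in the averaged Dvoretzky–Rogers lemma is found, and Tomczak-Jaegermann's inequality for real 2-summing norms is sharpened.

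**Keywords:** distributionally robust optimization; scenario reduction; volume sampling; Marchenko–Pastur law

**MSC:** 90C15; 90C47; 46B07

# 1. Introduction

Distributionally robust optimization (DRO) protects a decision against all distributions compatible with the available information. The approach goes back to Scarf [1]. Its standard multivariate form, due to Delage and Ye [2], bounds the mean and the second moment; see [3] for a survey.

Lin, Zhang and Shi [4] studied a parameter-dependent DRO and proposed a less conservative version of the Delage–Ye model, in which the moment inequalities are imposed on every scenario separately. They compared the two models numerically. Their modified model has the same value as the original one restricted to distributions with a single atom. The two models are therefore the ends of a hierarchy, indexed by the number $s$ of atoms. This raises the question of how the value grows with $s$.

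By Richter's theorem [5], $O(k^2)$ atoms give the full value in dimension $k$. Spectral sparsification [6] reproduces a second-moment matrix to relative error $\varepsilon$ with $O(k/\varepsilon^2)$ atoms. Volume sampling [8–11] and interlacing polynomials [7,12] give sharp guarantees for the determinant, the trace of the inverse and an extreme eigenvalue of the selected matrix. For convex losses, the relevant criterion is the trace of the square root. It is a mixture of $\log\det(I+tA)$ over all $t>0$, and an interlacing argument selects a different sample for each $t$.

For squared norms, the same question is classical in Banach space theory. Tomczak-Jaegermann [13] proved that $k$ vectors compute the 2-summing norm of a rank-$k$ operator up to a factor $\sqrt2$; see [14] for $p$-summing norms. Her argument is close to the Dvoretzky–Rogers lemma [15]. We know of no earlier improvement of this factor.

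This paper makes three contributions. Firstly, volume sampling is shown to dominate Gaussian sampling for all $t$ at once (Theorem 1). This determines the optimal asymptotic error of scenario reduction in the Gelbrich distance at every ratio $s/k$ (Theorems 2 and 5). Secondly, for convex losses with unrestricted support, we bound the conservativeness of the hierarchy. For Lipschitz losses, the bound in terms of the covariance multiplier is asymptotically optimal at every ratio (Theorems 3 and 5). For nonnegative losses, a bound that does not involve the multiplier is optimal to first order in $k/s$ (Theorems 4 and 5). Thirdly, the optimal asymptotic constant in the averaged Dvoretzky–Rogers lemma is $8/(3\pi)$, and the best constant in the real Tomczak-Jaegermann inequality lies between $3\pi/8$ and $2^{1/3}$. We do not determine the last constant exactly, nor the exact relative loss at a fixed ratio when the multiplier is not scalar.

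Section 2 introduces the model and the selection algorithm. Section 3 treats the less conservative models. Section 4 gives worst-case instances and the two geometric applications.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $(k)_r=k(k-1)\cdots(k-r+1)$. The nuclear norm is
$$\|Y\|_*=\operatorname{tr}(YY^T)^{1/2}=\max_{\|U\|\le1}\operatorname{tr}(U^TY).$$
On positive semidefinite matrices, $A\mapsto\operatorname{tr}A^{1/2}$ is monotone, concave and subadditive.

# 2. DRO Model and a Selection Algorithm

Consider the problem $\min_{x\in X}\sup_{P\in\mathcal P(x)}\mathbb E_P[f(x,\xi)]$, where $\mathcal P(x)$ consists of the distributions on $\Xi\subseteq\mathbf R^k$ with
$$
\mathbb E_P[\xi-\mu]^T\Sigma^{-1}\mathbb E_P[\xi-\mu]\le\gamma_1,\qquad
\mathbb E_P[(\xi-\mu)(\xi-\mu)^T]\preceq\gamma_2\Sigma. \tag{1}
$$
The data $\mu$, $\Sigma\succ0$, $\gamma_1\ge0$ and $\gamma_2>0$ may all depend on $x$. For fixed $x$, an affine change of variables turns (1) into
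$$
\mathcal P=\{P:\ \|\mathbb E_P\xi\|\le\kappa,\ \ \mathbb E_P\xi\xi^T\preceq I\},\qquad \kappa=\sqrt{\gamma_1/\gamma_2}.
$$
Suppressing $x$, put
$$
v=\sup_{P\in\mathcal P}\mathbb E_Pf,\qquad
v_s=\sup\{\mathbb E_Pf:\ P\in\mathcal P\text{ has at most }s\text{ atoms}\}.
$$
For finite $\Xi$, the inner values of models (18) and (19) of [4] are $v$ and $v_1$.

Unless stated otherwise, asymptotic statements refer to $k\to\infty$ and $s/k\to\alpha\in(0,\infty)$. Terms $o(1)$ depend only on the sequence $s(k)$. Let $W=s^{-1}\sum_{j\le s}g_jg_j^T$, where the $g_j$ are independent standard Gaussian vectors in $\mathbf R^k$. The Marchenko–Pastur theorem [17] gives
$$
\frac1k\,\mathbb E\operatorname{tr}W^{1/2}\to\beta=\beta(\alpha):=\frac{\alpha}{2\pi}\int_{t_-}^{t_+}\sqrt{\frac{(t_+-t)(t-t_-)}{t}}\,dt,\qquad t_\pm=(1\pm\alpha^{-1/2})^2. \tag{2}
$$
In particular, $\beta(1)=8/(3\pi)$. The limit law has mean $1$, variance $1/\alpha$, and third and fourth central moments $O(\alpha^{-2})$. Hence $\beta(\alpha)=1-1/(8\alpha)+O(\alpha^{-2})$ as $\alpha\to\infty$.

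We recall volume sampling. Let $u_1,\dots,u_s$ be independent and identically distributed with $\mathbb Eu_ju_j^T=I$, and let $n=\min\{k,s\}$. For $S\subseteq\{1,\dots,s\}$ with $|S|\le n$, define
$$
h_S=\frac{\det(u_i^Tu_j)_{i,j\in S}}{(k)_{|S|}},\qquad h_\emptyset=1,\qquad
\phi=\binom sn^{-1}\sum_{|B|=n}h_B.
$$
Step 1 below shows that $\mathbb E\phi=1$. *Volume sampling* is the law with density $\phi$, and we write $\mathbb E_{\rm vol}[F]=\mathbb E[\phi F]$.

**Theorem 1.** *Let $k,s\ge1$ and $A=s^{-1}\sum_ju_ju_j^T$. For every $t>0$,*
$$
\mathbb E_{\rm vol}\,\frac1{\det(I+tA)}\le\frac1{\mathbb E\det(I+tW)}. \tag{3}
$$
*Consequently, $\mathbb E_{\rm vol}\operatorname{tr}A^a\ge\mathbb E\operatorname{tr}W^a$ for every $a\in(0,1)$.*

**Proof.** The idea is to write $\det(I+tA)$ as a positive combination of conditional expectations of $\phi$.

Step 1. Adding a vector to a linearly independent family of $r$ vectors multiplies the Gram determinant by the squared distance to their span. This squared distance has expectation $k-r$. Integrating out one vector at a time, we obtain
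$$
\mathbb E[h_S\mid u_J]=h_{S\cap J},\qquad u_J=(u_j)_{j\in J}. \tag{4}
$$
In particular, $\mathbb Eh_S=1$. With $y=t/s$, expansion in principal minors gives
$$
\det(I+tA)=\sum_{|S|\le n}y^{|S|}(k)_{|S|}\,h_S. \tag{5}
$$
Thus $L:=\mathbb E\det(I+tA)$ does not depend on the law of the $u_j$, and $L=\mathbb E\det(I+tW)$.

Step 2. We find $c_0,\dots,c_s\ge0$ such that
$$
\sum_{i=0}^{s-n}\binom{s-n}{i}c_{r+i}=y^r\,\frac{(k)_r(s)_r}{(n)_r},\qquad 0\le r\le n. \tag{6}
$$
If $s\le k$, take $c_r=y^r(k)_r$. Otherwise let $\nu=s-k$. Taylor's formula at $w=-1$ gives $e^{w/y}=T(w)+(1+w)^\nu R(w)$, where $T$ is a polynomial of degree less than $\nu$ and
$$
R(w)=\frac{y^{-\nu}}{(\nu-1)!}\int_0^1(1-\tau)^{\nu-1}e^{(\tau w+\tau-1)/y}\,d\tau=\sum_{l\ge0}d_lw^l.
$$
The integral shows that every $d_l$ is nonnegative. For $r\le k$ we have $s-r\ge\nu$, so comparing coefficients of $w^{s-r}$ yields
$$
\sum_{i=0}^\nu\binom\nu i d_{s-r-i}=\frac{y^{r-s}}{(s-r)!}.
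$$
Hence $c_j=s!\,y^sd_{s-j}$ satisfies (6).

Step 3. By (4),
$$
\sum_{J\subseteq\{1,\dots,s\}}c_{|J|}\,\mathbb E[\phi\mid u_J]=\binom sn^{-1}\sum_{|B|=n}\sum_Jc_{|J|}\,h_{B\cap J}.
$$
Fix $S$ with $|S|=r\le n$. The fraction of sets $B$ containing $S$ is $(n)_r/(s)_r$. For each such $B$, the sum of $c_{|J|}$ over all $J$ with $B\cap J=S$ is the left side of (6). The coefficient of $h_S$ is therefore $y^r(k)_r$. By (5),
$$
\det(I+tA)=\sum_Jc_{|J|}\,\mathbb E[\phi\mid u_J].
$$
Taking expectations shows that the numbers $c_{|J|}/L$ sum to one. Convexity of $z\mapsto1/z$ now gives
$$
\mathbb E_{\rm vol}\frac L{\det(I+tA)}\le\sum_J\frac{c_{|J|}}L\;\mathbb E\!\left[\frac{\phi}{\mathbb E[\phi\mid u_J]}\,;\ \phi>0\right]\le1,
$$
which is (3). Two applications of Jensen's inequality yield
$$
\mathbb E_{\rm vol}\log\det(I+tA)\ge\log L\ge\mathbb E\log\det(I+tW).
$$
The last assertion follows by integration, since
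$$
z^a=\frac{a\sin\pi a}{\pi}\int_0^\infty\log(1+tz)\,t^{-1-a}\,dt\qquad(z\ge0). \qquad\square
$$

**Remark 1.** The identities of Step 1 are standard for volume sampling. The new ingredient is the positive representation in Steps 2 and 3. Independent sampling does not satisfy the conclusion. For $s=k$ and $u_j$ uniform on $\{\sqrt k\,e_i\}$, it gives $k^{-1}\mathbb E\operatorname{tr}A^{1/2}\to\mathbb E\sqrt{\mathrm{Poisson}(1)}\approx0.773$, whereas $\beta(1)\approx0.849$.

We now select scenarios from a distribution $P$ with mean zero and identity covariance; any other nondegenerate distribution can be standardized first. If $P'$ has mean $b$ and covariance $C$, its squared Gelbrich distance [16] from $P$ is
$$
G^2(P',P)=\|b\|^2+\operatorname{tr}(C^{1/2}-I)^2=\mathbb E_{P'}\|\eta\|^2+k-2\operatorname{tr}C^{1/2}. \tag{7}
$$
The weights in Table 1 are those of multiple importance sampling [18].

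**Table 1.** The Scenario Selection Algorithm.

| Step | Operation |
|---|---|
| 1 | Set $\lambda=\lceil\sqrt k\rceil$, $s_1=s-\lambda$, $\omega(\eta)=\lambda+s_1\Vert\eta\Vert^2/k$ and $\widetilde P(d\eta)=k^{-1}\Vert\eta\Vert^2P(d\eta)$. |
| 2 | Draw $\eta_1,\dots,\eta_{s_1}$ by volume sampling from $\widetilde P$, computing $\phi$ from $u_j=\sqrt k\,\eta_j/\Vert\eta_j\Vert$. |
| 3 | Draw $\eta_{s_1+1},\dots,\eta_s$ independently from $P$. |
| 4 | Return the distribution $P'$ giving $\eta_j$ probability proportional to $1/\omega(\eta_j)$. |

**Theorem 2.** *Let $P$ have mean zero and identity covariance on $\mathbf R^k$, and let $\psi:\mathbf R^k\to[0,1]$ be measurable. There is a distribution $P'$ on at most $s$ points of the support of $P$, with covariance $C$, such that*
$$
\mathbb E_{P'}\|\eta\|^2\le(1+o(1))k,\qquad
\operatorname{tr}C^{1/2}\ge(\beta-o(1))k,\qquad
|\mathbb E_{P'}\psi-\mathbb E_P\psi|=o(1). \tag{8}
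$$
*In particular, $G^2(P',P)\le(2-2\beta+o(1))k$.*

**Proof.** We run the algorithm in Table 1. Note that $\mathbb E_{\widetilde P}uu^T=I$.

Step 1. Since $\|u_j\|^2=k$, we have $h_{\{i\}}=1$ and $h_{\{i,j\}}\le k/(k-1)$. By (4), each of the first $s_1$ points has law $\widetilde P$, and each pair of them has density at most $k/(k-1)$ with respect to $\widetilde P\otimes\widetilde P$. The intensity of all $s$ points is $s_1\widetilde P+\lambda P=\omega P$. Hence $Z_\psi=\sum_j\psi(\eta_j)/\omega(\eta_j)$ satisfies
$$
\mathbb EZ_\psi=\mathbb E_P\psi,\qquad
\operatorname{Var}Z_\psi\le\mathbb E_P\frac{\psi^2}{\omega}+\frac1{k-1}\le\frac1\lambda+\frac1{k-1}.
$$
The same holds for the constant function $1$. With probability $1-o(1)$, both $Z_\psi$ and $Z_1$ are within $k^{-1/8}$ of their means.

Step 2. Let $M=\sum_{j\le s}\eta_j\eta_j^T/\omega(\eta_j)$, let $M_1$ be the sum of its first $s_1$ terms, and let $A=s_1^{-1}\sum_{j\le s_1}u_ju_j^T$. Since $\|\eta\|^2/\omega(\eta)\le k/s_1$, we have
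$$
\operatorname{tr}M\le ks/s_1,\qquad M_1\preceq A,\qquad
\mathbb E\operatorname{tr}(A-M_1)=\mathbb E_P\frac{\lambda\|\eta\|^2}{\omega}\le\frac{\lambda k}{s_1}.
$$
Subadditivity, the Cauchy–Schwarz inequality, Theorem 1 and (2) give
$$
\mathbb E\operatorname{tr}M^{1/2}\ge\mathbb E\operatorname{tr}A^{1/2}-k\sqrt{\lambda/s_1}\ge(\beta-o(1))k.
$$

Step 3. Always $\operatorname{tr}M^{1/2}\le k\sqrt{s/s_1}$. Some outcome in the event of Step 1 therefore has $\operatorname{tr}M^{1/2}\ge(\beta-o(1))k$. For this outcome, $P'$ has second moment $M/Z_1=C+bb^T$ and $\mathbb E_{P'}\psi=Z_\psi/Z_1$. Moreover, $\|b\|^2\le\operatorname{tr}M/Z_1=O(k)$ and $\operatorname{tr}C^{1/2}\ge\operatorname{tr}(M/Z_1)^{1/2}-\|b\|$. This proves (8). $\square$

**Remark 2.** Theorem 2 does not move any scenario. It applies to the finite-support model of [4] with an arbitrary loss scaled to $[0,1]$. The worst-case expectation is reproduced up to $o(1)$ on $s$ scenarios, at the price of the moment error (7).

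# 3. Less Conservative Models and an Elimination Algorithm

In this section $\Xi=\mathbf R^k$ and $f$ is convex. The scenarios can then be moved so that the moment constraints hold exactly.

Suppose first that $f$ is also Lipschitz. The set $\mathcal P$ is weakly compact and $f$ is uniformly integrable over it, so a worst-case distribution $P^*$ exists. By Richter's theorem [5], finitely many expectations can be matched by a finitely supported distribution, so we take $P^*$ finitely supported. The moments of $N(0,I/2)$ are feasible and lie in the interior of the moment cone. Conic duality [2,19] therefore gives
$$
v=\min\{\tau+\kappa\|q\|+\operatorname{tr}Q:\ Q\succeq0,\ \ g(\xi):=\tau+q^T\xi+\xi^TQ\xi\ge f(\xi)\ \ \forall\xi\}. \tag{19}
$$
Fix a minimizer, and call $Q$ a *covariance multiplier*. Since $v=\mathbb E_{P^*}f\le\mathbb E_{P^*}g\le v$, we have $f=g$ at every atom of $P^*$. At such an atom, any supporting plane of $f$ also supports $g$. Thus the tangent plane of $g$ there is a minorant of $f$.

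Write $P^*$ as the law of $a+R\eta$, where $\eta\in\mathbf R^d$ is finitely supported, with mean zero and identity covariance. We can take $d$ to be the rank of the covariance of $P^*$. We can also take $d=k$, by appending independent signs to $\eta$ and zero columns to $R$. With $\widetilde Q=R^TQR$,
$$
v=g(a)+\operatorname{tr}\widetilde Q,\qquad \|\widetilde Q\|\le\|Q\|. \tag{9}
$$

**Lemma 1.** *Let $P'$ be a distribution on $s$ atoms of $\eta$, with mean $b$ and covariance $C$, and let $0<c\le1$. There is $P''\in\mathcal P$ with at most $s+1$ atoms, and at most $s$ if $c=1$, such that*
$$
v-\mathbb E_{P''}f\le(1-c)\big(g(a)-f(a)\big)+\operatorname{tr}\widetilde Q\big[(\sqrt c\,C^{1/2}-I)^2+c\,bb^T\big]. \tag{10}
$$
*If $c=1$, this remains true when $f$ on the left is replaced by the maximum of the tangent planes of $g$ at the $s$ selected atoms.*

**Proof.** Let $P'=\sum_jp_j\delta_{\eta_j}$. Using the pseudoinverse, set $\eta_j''=c^{-1/2}(C^{1/2})^+(\eta_j-b)$. Give $a+R\eta_j''$ probability $cp_j$, and give $a$ probability $1-c$. This distribution has mean $a$ and covariance at most $RR^T$, so it belongs to $\mathcal P$.

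In the coordinates $\eta$, the tangent plane of $g$ at $\eta_j$ is
$$
\ell_j(\eta)=g(a)+\nabla g(a)^TR\eta+2\eta_j^T\widetilde Q\eta-\eta_j^T\widetilde Q\eta_j.
$$
Consequently,
$$
c\sum_jp_j\ell_j(\eta_j'')=c\,g(a)+2\sqrt c\,\operatorname{tr}\widetilde QC^{1/2}-c\operatorname{tr}\widetilde Q(C+bb^T).
$$
Add $(1-c)f(a)$ and subtract the result from the expression for $v$ in (9). $\square$

**Theorem 3.** *Let $\Xi=\mathbf R^k$, let $f$ be convex and Lipschitz, and let $Q$ be a covariance multiplier.*

*(i) We have $v-v_s\le(2-2\beta+o(1))\,k\|Q\|$.*

*(ii) If $f\ge0$ and $Q$ is a multiple of $I$, then $v_s\ge(\beta^2-o(1))\,v$.*

**Proof.** Take $d=k$, and apply Theorem 2 to the law of $\eta$ with $s-1$ points. The bracket in (10) is positive semidefinite. By (8), its trace is at most $(1+c-2\sqrt c\,\beta+o(1))k$. The choice $c=1$ proves (i).

For (ii), take $c=\beta^2$. Then
$$
v-v_s\le(1-\beta^2)\,g(a)+(1-\beta^2+o(1))\,k\|Q\|.
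$$
Here $k\|Q\|=\operatorname{tr}Q\le v$, since $\tau\ge f(0)\ge0$. Also $\|a\|\le\min\{\kappa,1\}$, so
$$g(a)\le\tau+\kappa\|q\|+\|Q\|=v-(k-1)\|Q\|.$$
These estimates prove (ii). $\square$

A scalar multiplier exists whenever $f$ is invariant under an irreducible group of orthogonal maps, such as the signed permutations. Indeed, one can average a dual minimizer over the group.

To remove the condition on $Q$, we delete scenarios one at a time, as in the greedy removal methods for subset selection [9].

**Table 2.** The Scenario Elimination Algorithm.

| Step | Operation |
|---|---|
| 1 | Start with $f=\max\{0,\ell_1,\dots,\ell_m\}$, where the $\ell_j$ are affine. |
| 2 | If $m\le s-1$, return a worst-case distribution for $f$ with at most $m+1$ atoms. |
| 3 | Compute $v$ for each of the $m$ losses obtained by deleting one $\ell_j$. |
| 4 | Replace $f$ by a loss with the largest value, set $m:=m-1$, and go to 2. |

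**Theorem 4.** *There are absolute constants $k_0$ and $K$ with the following property. If $\Xi=\mathbf R^k$, $s\ge k\ge k_0$, and $f:\mathbf R^k\to[0,\infty)$ is convex, then*
$$
v_s\ge c_{k,s}\,v,\qquad c_{k,s}=\Big(1-\frac{3k}{4s}\Big)^{(1+Kk^{-1/3})/3}.
$$

**Proof.** By monotone approximation, we may assume that $f$ has the form in Table 2, with distinct pieces. Assign each atom of $P^*$ to an active piece, and merge the atoms assigned to the same piece into their barycenter. This preserves feasibility and optimality. Thus $P^*$ can be chosen with at most one atom per piece, and that piece is the tangent plane of $g$ at the atom. This justifies step 2 of the algorithm.

Consider an iteration with $m\ge s$. A piece without an atom can be deleted at no cost. Suppose therefore that each $\ell_j$ has an atom, with probability $p_j$ and standardized position $\eta_j\in\mathbf R^d$, where $d\le k$ is the rank of the covariance.

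Step 1. We compute the cost of one deletion. Put
$$
T=\operatorname{tr}\widetilde Q,\quad w_j=p_j\eta_j^T\widetilde Q\eta_j,\quad
z_j=\frac{p_j\|\eta_j\|^2}{1-p_j},\quad \sigma_j=(1-p_j)^{-1/2}.
$$
Then $\sum_jw_j\le T\le v$, by (9) and $g(a)\ge0$. Let $P'$ be the law of $\eta$ conditioned on avoiding atom $j$. Its mean and covariance are
$$
b=-\sigma_j^2p_j\eta_j,\qquad C=\sigma_j^2\big(I-\sigma_j^2p_j\eta_j\eta_j^T\big).
$$
In particular, $z_j\le1$. Put $r_j=\sqrt{1-z_j}$. The matrix $(C^{1/2}-I)^2+bb^T$ acts as $(\sigma_j-r_j)^2$ along $\eta_j$ and as $(\sigma_j-1)^2$ on the orthogonal complement. By Lemma 1 with $c=1$, deleting $\ell_j$ costs at most
$$
\Delta_j=(\sigma_j-1)^2T+\sigma_j^2w_j\,\frac{2\sigma_j-1-r_j}{1+r_j}.
$$

Step 2. We find a cheap deletion. Define $H(z)=z/(4-3z)$ for $0\le z<4/3$. For $r=\sqrt{1-z}\in[0,1]$, the inequality $(1+r)^2\ge1+3r^2$ gives
$$
\frac{1-r}{1+r}\le H(z). \tag{11}
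$$
Call $j$ *light* if $p_j\le\theta:=k^{1/3}/m$. There are $m'\ge(1-k^{-1/3})m$ light indices. For $k$ large and $j$ light, we have $\sigma_j-1\le\theta$ and $z_j+8\theta<4/3$. Since $H'\ge1/4$,
$$
\Delta_j\le\theta^2T+\frac{w_j\,(H(z_j)+2\theta)}{1-\theta}\le\theta^2T+\frac{w_jH(z_j+8\theta)}{1-\theta}.
$$
The mean $\bar z$ of $z_j+8\theta$ over the light indices satisfies
$$
\bar z\le\frac{k}{(1-\theta)m'}+8\theta=\big(1+O(k^{-1/3})\big)\frac km.
$$
As $1/H(z)=4/z-3$ is convex,
$$
\min_{j\text{ light}}w_jH(z_j+8\theta)\le\frac{T}{\sum_{j\text{ light}}1/H(z_j+8\theta)}\le\frac{T\,H(\bar z)}{m'}.
$$
Let
$$
\delta_m=\frac{H(k/m)}m=\frac{k}{m(4m-3k)}. \tag{12}
$$
Since $\theta^2\le4k^{-1/3}\delta_m$, some deletion costs at most $(1+O(k^{-1/3}))\delta_mv$.

Step 3. For $m\ge s\ge k$ we have $\delta_m\le1/k$, and comparison with an integral gives
$$
\sum_{m\ge s}\delta_m\le\big(1+O(1/k)\big)\,\frac13\log\frac{4s}{4s-3k}.
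$$
Multiplying the factors from Step 2 shows that the final loss retains the fraction $c_{k,s}$ of the value. That loss is at most the original one and has a worst-case distribution with at most $s$ atoms. $\square$

**Corollary 1.** *Let $\Xi=\mathbf R^k$ and $s\ge k\ge k_0$. Let each $f(x,\cdot)$ be convex and nonnegative, and let the data in (1) depend arbitrarily on $x$. If $\hat x$ minimizes $v_s(x)$ over $X$, then*
$$
c_{k,s}\,v(\hat x)\le v_s(\hat x)\le\inf_{x\in X}v(x).
$$

**Proof.** Apply Theorem 4 at $\hat x$, and use $v_s(x)\le v(x)$ for every $x$. $\square$

# 4. Worst-Case Instances and Applications

One family of supports shows that the constants above are optimal.

**Lemma 2.** *There are finite symmetric sets $\Xi_k\subset\mathbf R^k$ whose uniform distributions have identity covariance, such that $\|\xi\|^2=(1+o(1))k$ uniformly on $\Xi_k$ and*
$$
\operatorname{tr}\Big(\sum_{j\le s}p_j\xi_j\xi_j^T\Big)^{1/2}\le(\beta+o(1))\,k\,\Big(\sum_{j\le s}p_j\Big)^{1/2} \tag{20}
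$$
*for all $\xi_1,\dots,\xi_s\in\Xi_k$ and all $p_j\ge0$.*

**Proof.** Take $N=k^2$ independent standard Gaussian vectors $g_j$. For a set $S$ of $s$ indices, let $G_S$ be the matrix with these columns, and put $F_S(w)=\|G_S\operatorname{diag}(w)\|_*$. This is a seminorm in $w\in\mathbf R^s$.

Fix a unit vector $w$. The expectation of $F_S(w)$ is concave and symmetric in $(w_j^2)_j$, so it is at most $\mathbb E\operatorname{tr}W^{1/2}$. Moreover, $F_S(w)$ is 1-Lipschitz in $G_S$ for the Frobenius norm. By Gaussian concentration, it exceeds its expectation by $k^{2/3}$ with probability at most $\exp(-k^{4/3}/2)$.

There are at most $k^{2s}$ sets $S$, and the unit sphere has a $(1/k)$-net with at most $(3k)^s$ points. A union bound and the seminorm property give $F_S(w)\le(\beta+o(1))k\|w\|$ for all $S$ and $w$, with probability tending to one.

With probability tending to one, we also have $\|g_j\|^2=(1+o(1))k$ for all $j$, and $\Gamma=N^{-1}\sum_jg_jg_j^T$ satisfies $\|\Gamma-I\|=o(1)$. Take $\Xi_k=\{\pm\Gamma^{-1/2}g_j\}$. Repeated or opposite points in (20) can be merged by adding their weights. $\square$

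**Theorem 5.** *For every $\alpha\in(0,\infty)$, the constant $2-2\beta$ in Theorems 2 and 3(i), and the constant $\beta^2$ in Theorem 3(ii), are optimal. The latter two statements hold for every $\kappa\ge0$.*

**Proof.** Let $P$ be uniform on $\Xi_k$. By (7) and Lemma 2, every distribution $P'$ on $s$ points of $\Xi_k$ satisfies $G^2(P',P)\ge(2-2\beta-o(1))k$.

Next, consider
$$
f(\xi)=\max_{y\in\Xi_k}\big(2y^T\xi-\|y\|^2\big),\qquad f_+=\max\{f,0\}.
$$
Both functions are at most $\|\xi\|^2$, with equality on $\Xi_k$. For both, $v=k$ and $Q=I$ is a covariance multiplier.

Let $\sum_{j\le s}p_j\delta_{\xi_j}\in\mathcal P$, and let $y_j$ attain the maximum at $\xi_j$. The matrix with columns $\sqrt{p_j}\,\xi_j$ has norm at most one. For any set $J$ of atoms with total probability $c$, Lemma 2 therefore gives
$$
\sum_{j\in J}p_jf(\xi_j)\le\big(2\beta\sqrt c-c+o(1)\big)k.
$$
Taking all atoms gives $v_s\le(2\beta-1+o(1))k$ for $f$. Taking the atoms where $f>0$ gives $v_s\le(\beta^2+o(1))k$ for $f_+$. $\square$

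**Remark 3.** Consider the infimum of $v_s/v$ over nonnegative convex losses with $0<v<\infty$. For $\alpha\ge1$, Theorems 4 and 5 place all its limit points in
$$
\Big[\big(1-\tfrac3{4\alpha}\big)^{1/3},\ \beta(\alpha)^2\Big].
$$
Both endpoints equal $1-1/(4\alpha)+O(\alpha^{-2})$. Thus the number of scenarios needed for relative error $\varepsilon$ is $(1+o(1))k/(4\varepsilon)$, as $k\to\infty$ and then $\varepsilon\to0$. At $s=k$ the interval is approximately $[0.630,0.721]$.

We turn to normed spaces. A norm on $\mathbf R^k$ is in *John position* if the Euclidean ball is the ellipsoid of largest volume in its unit ball. The Dvoretzky–Rogers lemma [15] then gives an orthonormal basis with $\|e_j\|_E\ge\sqrt{(k-j+1)/k}$. The average of these bounds tends to $2/3$.

**Corollary 2.** *Every norm $\|\cdot\|_E$ on $\mathbf R^k$ in John position admits an orthonormal basis with*
$$
\frac1k\sum_{j=1}^k\|e_j\|_E\ge\frac8{3\pi}-o(1).
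$$
*The constant $8/(3\pi)$ is optimal.*

**Proof.** John's theorem [20] provides a distribution on vectors $y$ of Euclidean and dual norm one, with $\mathbb Eyy^T=I/k$. Apply Theorem 1 to $u=\sqrt k\,y$ with $s=k$. Some matrix $Y=[y_1,\dots,y_k]$ then satisfies $\|Y\|_*\ge(\beta(1)-o(1))k$. The columns $e_j$ of an orthogonal polar factor of $Y$ satisfy $\sum_j\|e_j\|_E\ge\sum_jy_j^Te_j=\|Y\|_*$.

For optimality, use Lemma 2 with $s=k$. Let $\{y:y^T\Lambda y\le1\}$ be the ellipsoid of least volume containing $\Xi_k$. By polarity, $\|x\|_E=\max_{\xi\in\Xi_k}x^T\Lambda^{1/2}\xi$ is in John position. Averaging over $\Xi_k$ gives $\operatorname{tr}\Lambda\le1$, and comparison with a ball gives $\det(k\Lambda)^{1/k}\ge1-o(1)$. By the arithmetic–geometric mean inequality,
$$
\|\Lambda^{1/2}-k^{-1/2}I\|_F^2\le2-2\det(k\Lambda)^{1/(2k)}=o(1).
$$
Given an orthonormal basis, let the columns of $Y$ be points of $\Xi_k$ attaining its norms. Then
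$$
\sum_j\|e_j\|_E\le\|\Lambda^{1/2}Y\|_*\le k^{-1/2}\|Y\|_*+o(1)\|Y\|_F\le(\beta(1)+o(1))k. \qquad\square
$$

For an operator $T$ between real normed spaces, let $\pi_2^{(s)}(T)$ be the supremum of $(\sum_{j\le s}\|Tx_j\|^2)^{1/2}$ over families with $\sum_jx^*(x_j)^2\le\|x^*\|^2$ for all functionals $x^*$. The 2-summing norm is $\pi_2(T)=\sup_s\pi_2^{(s)}(T)$.

**Theorem 6.** *If $T$ has rank at most $k$ and $s\ge k$, then*
$$
\pi_2^{(s)}(T)\ge\Big(1-\frac{3k}{4s}\Big)^{1/6}\pi_2(T).
$$
*In particular, $\pi_2(T)\le2^{1/3}\pi_2^{(k)}(T)$. No constant smaller than $3\pi/8$ is valid for all $k$ in the last inequality.*

**Proof.** An admissible family defines a contraction from a Euclidean space into the domain of $T$. Composing with it and factoring out the kernel, we may assume that the domain is Euclidean of dimension at most $k$. Let $D$ be the image of the dual unit ball under $T^*$. By duality,
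$$
\rho_m:=\pi_2^{(m)}(T)=\max\big\{\|[c_1y_1,\dots,c_my_m]\|_*:\ y_j\in D,\ \textstyle\sum_jc_j^2=1\big\}.
$$

Let $m>s$, and assume $\rho_m>0$. Write a maximizing matrix in polar form as $Y=MU$. Here $M\succeq0$, $\operatorname{tr}M=\rho_m$, and $\Pi=UU^T$ is the projection onto the range of $M$. The columns $u_j$ of $U$ form an admissible family, so
$$
\rho_m=\sum_jc_jy_j^Tu_j\le\Big(\sum_j(y_j^Tu_j)^2\Big)^{1/2}\le\rho_m.
$$
Equality in the Cauchy–Schwarz inequality gives $u_j^TMu_j=p_j\rho_m$, where $p_j=c_j^2$.

If some $u_j$ vanishes, then $\rho_{m-1}=\rho_m$. Otherwise put $z_j=\|u_j\|^2\in(0,1]$ and $r_j=\sqrt{1-z_j}$. Deleting column $j$ gives
$$
\sqrt{1-p_j}\;\rho_{m-1}\ge\operatorname{tr}M(\Pi-u_ju_j^T)^{1/2}=\rho_m\Big(1-\frac{p_j}{1+r_j}\Big).
$$
We have $(1-bp)^2\ge(1-p)(1-(2b-1)p)$ for all real $b$ and $p$. Taking $b=1/(1+r_j)$ and using (11), we obtain $\rho_{m-1}^2\ge(1-p_jH(z_j))\rho_m^2$.

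Since $\sum_jp_j=1$ and $\sum_jz_j\le k$, convexity of $1/H$ gives $\min_jp_jH(z_j)\le\delta_m$, with $\delta_m$ as in (12). Finally,
$$
(1-\delta_m)^3\ge1-3\delta_m\ge\frac{1-3k/(4(m-1))}{1-3k/(4m)}.
$$
Multiplying over $m>s$ proves the inequality.

For the last assertion, take $Tx=(\xi^Tx)_{\xi\in\Xi_k}$ with the maximum norm. The family $\{\xi/\sqrt{|\Xi_k|}:\xi\in\Xi_k\}$ gives $\pi_2(T)\ge(1-o(1))k$, while Lemma 2 gives $\pi_2^{(k)}(T)\le(8/(3\pi)+o(1))k$. $\square$

# 5. Conclusions

Gaussian point clouds are asymptotically the hardest supports for scenario reduction in the Gelbrich distance, and volume sampling attains the resulting bound for every distribution. For convex Lipschitz losses with unrestricted support, this gives the optimal bound, in terms of the covariance multiplier, on the value lost by an adversary with $s$ scenarios. For nonnegative convex losses it is complemented by a bound that is independent of the loss and optimal to first order in $k/s$. The latter also applies to parameter-dependent models.

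It remains open whether $v_s\ge(\beta(\alpha)^2-o(1))v$ holds for all nonnegative convex losses, without the scalar-multiplier assumption. The corresponding question for normed spaces is whether $3\pi/8$ is the best constant in Theorem 6.
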